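# A Direct Approach to Quantum Contraction and Correlation Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classically, the $\chi^2$ contraction coefficient of a channel is the squared maximal correlation between its input and output. George and Tomamichel extended this identity to finite-dimensional quantum systems, for every standard operator monotone function and every positive, trace-preserving map, with a Hermitian coupling in place of the joint distribution. Here we prove their theorem with one entrywise substitution and one use of the Cauchy–Schwarz inequality. The substitution also applies to the power functions $x^k$, $k\in[0,1]$. This yields a short proof of their theorem that the corresponding maximal correlation coefficients, optimized over linear operators, limit conversion from any number of copies under local 2-positive, trace-preserving maps. Neither proof uses complex interpolation, operator Schmidt decompositions, or the theory of operator monotone functions.

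## I. Introduction

Two basic questions about information processing are how much correlation survives local operations and how much distinguishability survives a noisy channel. Classically, the maximal correlation coefficient $\mu(X:Y)$ bears on both. In the parallel setting, Witsenhausen [1] showed that local operations on arbitrarily many copies of a distribution cannot increase it. In the sequential setting, it determines the $\chi^2$ contraction coefficient of a channel $\mathcal W$ at input $p$ (see Raginsky [2, Theorem 3.2]):

$$
\eta_{\chi^2}(\mathcal W,p)=\mu(X:Y)^2,\qquad p_{XY}(x,y)=p(x)\mathcal W(y|x). \tag{1}
$$

In quantum theory there are many ways to multiply or divide by a state, indexed by a function $f$ [3]. They give rise to the divergences $\chi^2_f$ of Temme *et al.* [4] and to the maximal correlation coefficients $\mu_f$ and $\mu_f^{\mathrm{Lin}}$ of George and Tomamichel [5]. The latter include earlier coefficients of Beigi [6] and of Cao and Lu [7]. The central theorem of [5] joins the two families by extending (1). A second theorem there, proved separately, extends Witsenhausen's result.

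This paper derives both theorems from one short calculation.

### A. Overview of Paper and Results

Section II gives the definitions. All systems are finite-dimensional. In Section III we prove the correspondence [5, Theorem 61 and Corollary 62].

> **Result 1** (Thm. 5, Simplified). For every standard operator monotone $f$, positive, trace-preserving map $\mathcal E$, and state $\sigma$,
> $$\sqrt{\eta_{\chi^2_f}(\mathcal E,\sigma)}=\mu_f(A:B)_H ,$$
> where $H$ is an explicit Hermitian operator with marginals $\sigma$ and $\mathcal E(\sigma)$, and both sides are evaluated on the supports of these states. For $f(x)=\sqrt x$, every bipartite state arises as such an $H$, with $\mathcal E$ a channel.

The proof turns the observable on $A$ into a perturbation of $\sigma$ and then optimizes the observable on $B$ in closed form (Lemma 6).

The same lemma shows that, for every power function $f_k(x)=x^k$, the coefficient $\mu^{\mathrm{Lin}}_{f_k}$ of a bipartite state is the norm of a channel on traceless operators. In Section IV we use this to prove [5, Theorem 49].

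> **Result 2** (Thm. 8, Simplified). If local 2-positive, trace-preserving maps take $\rho_{AB}^{\otimes n}$ to $\omega_{A'B'}$ for some $n$, then $\mu^{\mathrm{Lin}}_{f_k}(A':B')_\omega\le\mu^{\mathrm{Lin}}_{f_k}(A:B)_\rho$ for all $k\in[0,1]$.

We do not revisit the other results of [5], such as those on recoverability and mixing times.

### B. Relation to Previous Work

Both statements are due to George and Tomamichel, and the contribution here lies in the proofs.

Their proof of Result 1 writes $\chi^2_f$ as the variance of a non-commutative likelihood ratio and introduces a time-reversal map that transports such ratios. It then recenters the variances, obtains an operator norm, and converts that norm into a correlation [5, Lemmas 22 and 67, Propositions 60 and 66]. The closest earlier result is that of Cao and Lu [7, Lemmas 9–11 and Theorem 18], for channels with full-rank input and output states. Using data processing, a second-eigenvalue formula and a singular value decomposition, they obtain a variational formula for every standard $f$ and the correspondence for $f(x)=\sqrt x$.

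These proofs and ours all rest on Hilbert space duality. Ours applies it directly, without a variance identity, a reversal map or a spectral argument. The Cauchy–Schwarz step is the one behind the quantum Cramér–Rao inequality [8], and the passage from states to traceless perturbations is standard [7, Eq. (23)].

Result 2 is Beigi's theorem [6] when $k\in\{0,1\}$. For general $k$, the proof in [5] needs two separate analytic inputs: Petz's monotonicity theorem for data processing, and Hadamard's three-line theorem to bound the largest operator Schmidt coefficient by one [5, Lemmas 52 and 54–56]. Lemma 6 makes the second input a consequence of the first. Versions of this link appear for $k=1/2$ in [5, Proposition 43] and, in the opposite direction, for Beigi's coefficient in the proof of [6, Theorem 4]. The symmetrized weights in (5) below supply it for every $k$.

The one remaining inequality is due to Uhlmann [9]. We prove it in a few lines by adapting Pedersen's spectral radius proof of the Löwner–Heinz inequality [10]. The block decomposition used for tensorization is the familiar mechanism of [1], [6], [7].

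## II. Non-Commutative $L^2$ Norms and the Two Coefficients

This section fixes notation, mostly following [5], and reduces everything to full-rank states.

### A. Preliminaries

We write $\langle X,Y\rangle=\operatorname{Tr}[X^*Y]$, and $\mathcal E^*$ for the adjoint of a map with respect to this inner product. The Choi operator of $\mathcal E$ in a given basis is $\Omega_{\mathcal E}=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal E(|i\rangle\langle j|)$. Beyond elementary linear algebra, we use only Choi's criterion that $\mathcal E$ is completely positive if and only if $\Omega_{\mathcal E}\ge0$ [11].

Throughout, $f:(0,\infty)\to(0,\infty)$ is any function with $f(1)=1$. It is *symmetry-inducing* if $f(x)=xf(1/x)$. The *standard* functions of [5] are the symmetry-inducing ones that are also operator monotone. We write $f_{GM}=f_{1/2}$.

For a full-rank state $\sigma=\sum_i\lambda_i|i\rangle\langle i|$, let $\mathbf J_{f,\sigma}$ be the map that multiplies the matrix entry $X_{ij}$ by

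$$
w_{ij}:=\lambda_jf(\lambda_i/\lambda_j).
$$

This map is positive definite and does not depend on the choice of eigenbasis. We always have $w_{ii}=\lambda_i$, and $w_{ij}=w_{ji}$ when $f$ is symmetry-inducing. The inner products $\langle X,\mathbf J_{f,\sigma}Y\rangle$ and $\langle X,\mathbf J_{f,\sigma}^{-1}Y\rangle$ have the norms

$$
\|X\|_{f,\sigma}=\Big(\sum_{i,j}w_{ij}|X_{ij}|^2\Big)^{1/2},\qquad
\|Z\|^\star_{f,\sigma}=\Big(\sum_{i,j}\frac{|Z_{ij}|^2}{w_{ij}}\Big)^{1/2}. \tag{2}
$$

Since $w_{ii}=\lambda_i$,

$$
\langle\sigma,\mathbf J_{f,\sigma}^{-1}Z\rangle=\operatorname{Tr}Z. \tag{3}
$$

### B. Contraction and Correlation Coefficients

Let $\mathcal B_{f,\sigma}:=\{X:\operatorname{Tr}[\sigma X]=0,\ \|X\|_{f,\sigma}\le1\}$. A *relaxed coupling* of states $\sigma_A$ and $\tau_B$ is a Hermitian operator $H_{AB}$ with these marginals.

**Definition 3** ([4], [5]). For a relaxed coupling $H$ of $\sigma$ and $\tau$,

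$$
\mu_f^{\mathrm{Lin}}(A:B)_H:=\max_{X\in\mathcal B_{f,\sigma},\,Y\in\mathcal B_{f,\tau}}\big|\operatorname{Tr}[(X\otimes Y^*)H]\big| ,
$$

and $\mu_f(A:B)_H$ is the same maximum over Hermitian $X$ and $Y$. With $\chi_f^2(\rho\|\sigma):=(\|\rho-\sigma\|^\star_{f,\sigma})^2$, the contraction coefficient of a positive, trace-preserving map is

$$
\eta_{\chi^2_f}(\mathcal E,\sigma):=\sup_{\rho\ne\sigma}\frac{\chi^2_f(\mathcal E(\rho)\|\mathcal E(\sigma))}{\chi^2_f(\rho\|\sigma)} , \tag{4}
$$

where $\rho$ ranges over states. If a reference state is singular, all operators are taken on its support. An empty supremum is zero.

By scaling, the unit balls give the same values as the unit spheres used in [5] whenever those are nonempty. For states, [5] also allows $X$ and $Y$ to have entries outside the supports. Such entries carry non-negative weights and affect neither the means nor the objective, so they may be set to zero.

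**Remark 4** (Full rank suffices). A positive map $\mathcal E$ sends operators on $\operatorname{supp}\sigma$ to operators on $\operatorname{supp}\mathcal E(\sigma)$. Indeed, the former are spanned by the $P$ with $0\le P\le\sigma$, and these satisfy $0\le\mathcal E(P)\le\mathcal E(\sigma)$. Restriction to the supports keeps a map trace-preserving and positive, or 2-positive. Moreover, a state $\rho_{AB}$ is supported on $\operatorname{supp}\rho_A\otimes\operatorname{supp}\rho_B$. In the proofs we may therefore assume that all reference states and marginals have full rank.

## III. Correspondence between Contraction and Correlation Coefficients

In this section we prove the main theorem. Operator monotonicity plays no role in it.

> **Theorem 5.** Let $f$ be symmetry-inducing, $\sigma_A$ a state, and $\mathcal E_{A\to B}$ a positive, trace-preserving map.
>
> 1. The operator $H=\Omega_{\mathcal E\circ\mathbf J_{f,\sigma}}$, formed in an eigenbasis of $\sigma$ on its support, is a relaxed coupling of $\sigma$ and $\mathcal E(\sigma)$, and
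> $$\sqrt{\eta_{\chi^2_f}(\mathcal E,\sigma)}=\mu_f(A:B)_H .$$
> 2. For $f=f_{GM}$, one may replace $H$ by $(\mathrm{id}\otimes\mathcal E)(\psi)$ for any purification $\psi$ of $\sigma$.
> 3. For every state $\rho_{AB}$ there is a channel $\mathcal N_{A\to B}$ with $\sqrt{\eta_{\chi^2_{GM}}(\mathcal N,\rho_A)}=\mu_{GM}(A:B)_\rho$.

The work is done by the following lemma. We state it without the symmetry assumption so that it also serves in Section IV.

**Lemma 6.** Let $\mathcal E$ be positive and trace-preserving, $\sigma$ a state, and $\tau=\mathcal E(\sigma)$. Then

$$
H:=\sum_{i,j}\sqrt{w_{ij}w_{ji}}\;|i\rangle\langle j|\otimes\mathcal E(|i\rangle\langle j|) \tag{5}
$$

is a relaxed coupling of $\sigma$ and $\tau$, and

$$
\mu_f^{\mathrm{Lin}}(A:B)_H=\max\big\{\|\mathcal E(Z)\|^\star_{f,\tau}:\ \operatorname{Tr}Z=0,\ \|Z\|^\star_{f,\sigma}\le1\big\}. \tag{6}
$$

If $f$ is symmetry-inducing, then $\mu_f(A:B)_H$ equals the same maximum over Hermitian $Z$.

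*Proof.* The coefficients in (5) are real and symmetric, and $\mathcal E$ preserves adjoints, so $H$ is Hermitian. Either partial trace keeps only the terms with $i=j$, which gives the marginals $\sigma$ and $\tau$.

Make the invertible substitution

$$
Z_{ij}:=\sqrt{w_{ij}w_{ji}}\;X_{ji}.
$$

From (2) and (5) we read off

$$
\operatorname{Tr}Z=\operatorname{Tr}[\sigma X],\qquad
\|Z\|^\star_{f,\sigma}=\|X\|_{f,\sigma},\qquad
\operatorname{Tr}[(X\otimes Y^*)H]=\langle Y,\mathcal E(Z)\rangle .
$$

Thus $X\in\mathcal B_{f,\sigma}$ exactly when $Z$ is feasible in (6). Fix such a $Z$ and put $W=\mathcal E(Z)$, which is traceless. For $Y\in\mathcal B_{f,\tau}$, the Cauchy–Schwarz inequality gives

$$
|\langle Y,W\rangle|=\big|\langle\mathbf J_{f,\tau}^{1/2}Y,\mathbf J_{f,\tau}^{-1/2}W\rangle\big|\le\|W\|^\star_{f,\tau}.
$$

Equality is trivial if $W=0$. Otherwise it holds for $Y=\mathbf J_{f,\tau}^{-1}W/\|W\|^\star_{f,\tau}$, which has norm one and, by (3), mean zero. This proves (6).

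If $f$ is symmetry-inducing, the weights of both states are symmetric. Then $Z$ is Hermitian exactly when $X$ is, and in that case the optimal $Y$ is Hermitian too. ∎

*Proof of Theorem 5.* For Item 1, the weights are symmetric, so (5) equals $\Omega_{\mathcal E\circ\mathbf J_{f,\sigma}}$. As $\sigma$ has full rank, the nonzero traceless Hermitian operators are exactly the positive multiples of the differences $\rho-\sigma$ in (4). The Hermitian maximum in Lemma 6 is therefore $\sqrt{\eta_{\chi^2_f}(\mathcal E,\sigma)}$.

For Item 2, every power function $f_k$ has $w_{ij}w_{ji}=\lambda_i\lambda_j$. For all $k$, the operator (5) is thus

$$
H=(\mathrm{id}\otimes\mathcal E)(|\psi_\sigma\rangle\langle\psi_\sigma|),\qquad|\psi_\sigma\rangle=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle . \tag{7}
$$

Any other purification has the form $\sum_i\sqrt{\lambda_i}|e_i\rangle|i\rangle$ with the $e_i$ orthonormal. This only renames the eigenvectors of the first marginal, so it leaves $\mu_{GM}$ unchanged.

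For Item 3, write $\rho_{AB}=\sum_{i,j}|i\rangle\langle j|\otimes\rho_{ij}$ in an eigenbasis of $\sigma:=\rho_A$ and define

$$
\mathcal N(|i\rangle\langle j|):=\rho_{ij}\big/\sqrt{\lambda_i\lambda_j}. \tag{8}
$$

This is a channel, because $\Omega_{\mathcal N}=\rho_A^{-1/2}\rho_{AB}\rho_A^{-1/2}\ge0$ and $\operatorname{Tr}\rho_{ij}=\lambda_i\delta_{ij}$. With $\mathcal E=\mathcal N$, the operator (7) is $\rho_{AB}$, so Item 1 applies. ∎

**Remark 7.** If $\rho_A$ is singular with support projector $\Pi$, the channel (8) extends to all of $A$ as $Z\mapsto\mathcal N(\Pi Z\Pi)+\operatorname{Tr}[(\mathbb 1-\Pi)Z]\,\rho_B$. For this extension, Item 3 holds even if (4) is taken over all states $\omega$ on $A$, with $\mathbf J^{-1}$ a pseudoinverse. To see this, put $t=\operatorname{Tr}[\Pi\omega]$ and $Z=\Pi\omega\Pi-t\rho_A$. By (3), the ratio in (4) is $(\|\mathcal N(Z)\|^\star)^2/\big((\|Z\|^\star)^2+(1-t)^2\big)$, so the additional states do not raise the supremum.

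## IV. Correlation Coefficients as Strong Monotones under Local Processing

We now turn to the parallel setting. In this section a subscript $k$ stands for $f_k$, so that $\mathbf J_{k,\sigma}(X)=\sigma^kX\sigma^{1-k}$.

> **Theorem 8.** Let $\rho_{AB}$ be a state and $\omega_{A'B'}=(\mathcal E\otimes\mathcal F)(\rho_{AB}^{\otimes n})$, where $n\geq 1$ and the maps $\mathcal E_{A^n\to A'}$ and $\mathcal F_{B^n\to B'}$ are 2-positive and trace-preserving. Then
> $$\mu_k^{\mathrm{Lin}}(A':B')_\omega\le\mu_k^{\mathrm{Lin}}(A:B)_\rho\qquad\text{for all }k\in[0,1].$$

We first prove Uhlmann's inequality. It will give both tensorization and data processing.

**Lemma 9.** Let $\mathcal E$ be 2-positive and trace-preserving, and let $\sigma$ and $\tau=\mathcal E(\sigma)$ be full-rank states. For $k\in[0,1]$ and all linear operators $Y$ and $Z$,

$$
\|\mathcal E^*(Y)\|_{k,\sigma}\le\|Y\|_{k,\tau},\qquad\|\mathcal E(Z)\|^\star_{k,\tau}\le\|Z\|^\star_{k,\sigma}.
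$$

*Proof.* Let $M_k:=\mathbf J_{k,\sigma}^{1/2}\,\mathcal E^*\,\mathbf J_{k,\tau}^{-1/2}$, an operator between Hilbert–Schmidt spaces. The two claims say that $\|M_k\|\le1$ and $\|M_k^*\|\le1$, so they are equivalent.

Apply the unital 2-positive map $\mathcal E^*$ to each block of $\begin{pmatrix}\mathbb 1&Y\\Y^*&Y^*Y\end{pmatrix}\ge0$. The Schur complement gives the Schwarz inequality $\mathcal E^*(Y)^*\mathcal E^*(Y)\le\mathcal E^*(Y^*Y)$ of [12]. Its trace against $\sigma$ is the first claim for $k=0$, and replacing $Y$ by $Y^*$ gives the case $k=1$.

Next let $s+t=2k$. For either state we have $\mathbf J_s^{1/2}\mathbf J_t^{1/2}=\mathbf J_k$, so

$$
M_s^*M_t=\mathbf J_{s,\tau}^{-1/2}\big(\mathcal E\,\mathbf J_{k,\sigma}\,\mathcal E^*\,\mathbf J_{k,\tau}^{-1}\big)\mathbf J_{s,\tau}^{1/2}.
$$

The eigenvalues of $M_s^*M_t$ therefore depend only on $k$. In particular they include $\|M_k\|^2$, the largest eigenvalue of $M_k^*M_k$. Hence

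$$
\|M_k\|^2\le\|M_s\|\,\|M_t\|. \tag{9}
$$

Let the continuous function $k\mapsto\|M_k\|$ attain its maximum $C$ over $[0,1]$ at $k_0$. Write $2k_0=s+t$ with $s\in\{0,1\}$ and $t\in[0,1]$. Then (9) gives $C^2\le 1\cdot C$, so $C\le1$. ∎

**Lemma 10.** For every state $\rho_{AB}$, $k\in[0,1]$ and $n\ge1$,

$$
\mu_k^{\mathrm{Lin}}(A^n:B^n)_{\rho^{\otimes n}}=\mu_k^{\mathrm{Lin}}(A:B)_\rho .
$$

*Proof.* Call the right side $\mu$, let $\mathcal N$ be the channel (8), and use the inner products of the $\star$-norms throughout. By (3), each state is a unit vector in its own inner product, and its orthogonal complement consists of the traceless operators. Since $\mathcal N$ maps $\rho_A$ to $\rho_B$ and preserves the trace, it has the orthogonal block form

$$
\mathcal N=1\oplus\mathcal N_0,\qquad\|\mathcal N_0\|=\mu\le1,
$$

where the equality of norms is Lemma 6 together with (7), and the inequality is Lemma 9.

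Because $\mathbf J_{k,\sigma^{\otimes n}}=\mathbf J_{k,\sigma}^{\otimes n}$, the inner products for $n$ copies are the tensor powers of those for one copy. So $\mathcal N^{\otimes n}=(1\oplus\mathcal N_0)^{\otimes n}$ splits into orthogonal blocks, and a block with $m$ factors $\mathcal N_0$ has norm $\mu^m$. The block with $m=0$ acts on the span of $\rho_A^{\otimes n}$. The others make up the restriction of $\mathcal N^{\otimes n}$ to traceless operators, whose norm is therefore $\max_{1\le m\le n}\mu^m=\mu$. By Lemma 6 and (7), applied in the product eigenbasis, this norm is the left side. ∎

*Proof of Theorem 8.* The marginals of $\omega$ are $\mathcal E(\rho_A^{\otimes n})$ and $\mathcal F(\rho_B^{\otimes n})$. Let $(X,Y)$ be optimal for $\omega$. The pair $(\mathcal E^*(X),\mathcal F^*(Y))$ has zero means in $\rho^{\otimes n}$, and its norms are at most one by Lemma 9. Hence

$$
\mu_k^{\mathrm{Lin}}(A':B')_\omega
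=\big|\operatorname{Tr}\big[(\mathcal E^*(X)\otimes\mathcal F^*(Y)^*)\,\rho^{\otimes n}\big]\big|
\le\mu_k^{\mathrm{Lin}}(A^n:B^n)_{\rho^{\otimes n}}
=\mu_k^{\mathrm{Lin}}(A:B)_\rho ,
$$

where the first step moves the maps to their adjoints, the second is feasibility, and the third is Lemma 10. ∎

## V. Conclusion and Outlook

Both theorems follow from the identity (6). For symmetry-inducing functions, its Hermitian form is the correspondence between contraction and correlation. For power functions, the coupling (5) does not depend on the exponent and ranges over all bipartite states. All the coefficients $\mu_k^{\mathrm{Lin}}$ of a state therefore measure the contraction of one channel, in different norms.

Non-Hermitian perturbations are essential in Lemma 10. For $k=0$, restricting (6) to Hermitian $Z$ and squaring gives the contraction coefficient of the divergence $\operatorname{Tr}[(\rho-\sigma)^2\sigma^{-1}]$, which Cao showed does not tensorize [13, Proposition 2]. Lemmas 6 and 10 bound that coefficient, for every tensor power of $(\mathcal N,\rho_A)$, by the square of $\mu_0^{\mathrm{Lin}}(A:B)_\rho$. It would be interesting to determine when this bound is approached as the number of copies grows.
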